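# Online Scheduling of Non-Preemptive Multitask Jobs with Poisson Arrivals: A $(1+\varepsilon)$-Speed Competitive Ratio Independent of Workloads and Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-run average response time of jobs made of non-preemptive tasks on $N$ identical machines. For adversarial arrivals and constant $N$, Li and Shroff obtained the competitive ratio $\Theta(\log\alpha+\beta)$. Here $\alpha$ and $\beta$ compare the largest job and the largest non-preemptive task with the smallest job. We show that both parameters disappear when jobs arrive as a Poisson process from a known distribution and the algorithm has speed $1+\varepsilon$. If the tasks of each job can be partitioned into $w$ precedence chains of at most $k$ tasks, a randomized online algorithm is $O(w\log^2(2k)/\varepsilon^6)$-competitive against the unit-speed offline optimum. The ratio does not depend on the number of machines, the load or the workload distribution. In particular, the non-preemptive M/GI/$N$ queue has a $(1+\varepsilon)$-speed $O(\varepsilon^{-6})$-competitive algorithm. We do not claim that the algorithm is computationally efficient. Two lower bounds hold for Poisson arrivals on two machines. Without extra speed, every online algorithm has ratio $\Omega(\sqrt{\log\beta})$. At any constant speed, every work-conserving algorithm has ratio $\Omega(\beta)$.

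## 1 Introduction

The response time of a job, or flow time, is the time from its release to its completion, and its average is a basic measure of a scheduler. When jobs can be preempted freely, this objective is well understood. Shortest remaining processing time (SRPT) is optimal on one machine and has the best possible, logarithmic, competitive ratio on several [3].

Many jobs, however, consist of tasks that must run without interruption. Li and Shroff [1] studied this *multiple-processor multitask scheduling* problem. Their Modified SRPT algorithm (M-SRPT) has ratio $O(\log\alpha+\beta)$, which is the optimal order for constant $N$. They also showed that, under conditions on the job size distribution, it is optimal for Poisson arrivals as the load tends to one. The first guarantee is weak when workloads vary widely, and the second concerns a limit with the distribution held fixed. This leaves a question: *under Poisson arrivals, can an online scheduler stay close to the offline optimum at every load, on any number of machines, however variable the workloads are?*

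**Related Work.** For adversarial inputs, Li [2] sharpened the ratio of [1] to $\ln\alpha+\beta+1$ for jobs whose tasks run one at a time. For $n$ single-task non-preemptive jobs with $n$ known, Geng et al. [4] showed that the optimal randomized ratio is $\Theta(\sqrt{n/N})$.

Speed augmentation [5] is the usual response to such bounds. Here it does not give a constant deterministic ratio even on one machine [7]. Constant ratios are known with $O(\log\alpha)$ times as many machines [6], or with extra speed and the right to reject jobs [7]. Offline, Im et al. [8] gave near-optimal schedules with speed $1+\varepsilon$ in quasi-polynomial time.

In queueing theory, optimality results for several servers and known sizes mostly concern heavy traffic [1, 2, 9, 11]. At fixed load, each of the standard non-preemptive rules, least work left and size-interval assignment, can be arbitrarily worse than the other [10]. Poisson arrivals do not in general make the future worthless: in admission control, foresight can reduce delay by an unbounded factor [12]. We know of no earlier constant guarantee for the non-preemptive M/GI/$N$ queue that is uniform over distributions, with or without speed $1+\varepsilon$.

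Several of our tools come from elsewhere. Following the offline optimum of a sampled input is standard in online stochastic matching [13]. Aligning tasks to grids by means of extra speed appears in [8]. Conditioning a distribution over schedules and then treating the halves of a time interval separately resembles the rounding of Levey and Rothvoss [14]. Spreading the information in a condition over independent coordinates is the method of Raz [15]. The quadratic potential is that of Tassiulas and Ephremides [16].

**Contributions.** We answer the question for jobs with a bounded number of non-preemptive tasks.

- We give the Recursive Sampling algorithm, which knows the arrival rate and the job distribution. With speed $1+\varepsilon$ it is $O(w\log^2(2k)/\varepsilon^6)$-competitive for long-run average response time, when each job is covered by $w$ chains of at most $k$ non-preemptive tasks (Theorem 4). Further precedence constraints between the chains are allowed, and no moment condition is needed. The algorithm uses optimal offline schedules and exact conditional distributions, so the result bounds the value of knowing the future and says nothing about running time.
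- We show that extra speed and deliberate idling are both necessary, already for two machines, two job sizes and Poisson arrivals. Work-conserving algorithms, including M-SRPT, have ratio $\Omega(\beta)$ at any constant speed. At unit speed, every online algorithm has ratio $\Omega(\sqrt{\log\beta})$ (Propositions 9 and 10).
- Under the same assumptions, the upper bound extends to tasks that need several machines at once. It also extends to unrelated machines, with an extra factor $O(\log 2N)$ (Theorem 11).

Section 2 gives the model, and Section 3 describes the difficulties. Section 4 contains the algorithm, its analysis and the lower bounds. Section 5 treats other machine environments, and Section 6 concludes.

## 2 Model and preliminaries

**Deterministic Model.** There are $N$ identical machines. A job is a finite set of tasks with positive workloads and a precedence order. A job may also forbid its tasks to run in parallel. At speed $\sigma$, a task of workload $\ell$ occupies one machine for an uninterrupted time $\ell/\sigma$. Job $j$ is fully revealed at its release date $r_j$, and completes at the time $C_j$ when its last task ends.

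A job has *shape* $(w,k)$ if its tasks can be partitioned into at most $w$ chains of the precedence order, each with at most $k$ tasks. Any job with $w$ tasks has shape $(w,1)$. A sequential job that can be preempted at $k-1$ given points has shape $(1,k)$.

Let $n(t)$ be the number of released and unfinished jobs at time $t$. The response time accumulated by time $T$ is
$$\mathrm{Cost}(T)=\int_0^T n(t)\,dt=\sum_j\big(\min\{C_j,T\}-r_j\big)^+ .$$
We write $Z(T)$ for its infimum over all unit-speed schedules that know the whole input.

**Definition 1 (Work-conserving algorithm).** An algorithm is work-conserving if no machine is idle while some task could be started.

**Stochastic Model.** The system starts empty. Jobs arrive as a Poisson process of rate $\lambda>0$ and are i.i.d. from an arbitrary distribution. An online algorithm knows $\lambda$ and this distribution, and may use random bits.

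**Definition 2 (Competitive ratio).** For an online algorithm $\pi$, let
$$L^\pi=\limsup_{T\to\infty}\frac{\mathbb E[\mathrm{Cost}_\pi(T)]}{T},\qquad L^*=\lim_{T\to\infty}\frac{\mathbb E[Z(T)]}{T}.$$
The average response times of $\pi$ and of the offline optimum are $L^\pi/\lambda$ and $L^*/\lambda$. We call $\pi$ *$\sigma$-speed $C$-competitive* if $L^\pi\le CL^*$ when $\pi$ runs at speed $\sigma$.

Restricting a schedule to the jobs released in a subinterval shows that $\mathbb E[Z(T)]$ is superadditive. Hence the limit exists in $(0,\infty]$, and
$$\mathbb E[Z(T)]\le L^*T\qquad\text{for all }T.\tag{1}$$
We assume $L^*<\infty$, since otherwise there is nothing to prove.

### 2.1 Notations

Asymptotic notation hides absolute constants only, and $\log$ has base two. Entropies use natural logarithms. We write $\mathrm{Ent}_P(Y)$ for the entropy of $Y$ under $P$, and $\mathrm{kl}(a,p)$ for the relative entropy of Bernoulli$(a)$ with respect to Bernoulli$(p)$.

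Let $A=(A_c)$ be a finite vector of bits, and let $P_0$ be a product distribution with $P_0(A_c=1)=p_c\in(0,1)$. For a distribution $P$ of $A$ and a set $U$ of coordinates, $\mathrm{KL}_U(P)$ denotes the relative entropy of the marginal of $P$ on $U$ with respect to that of $P_0$. We use the following standard facts [17].

**Lemma 3.**

(a) For $c\in U$, we have $\mathrm{KL}_U(P)=\mathrm{kl}(P(A_c=1),p_c)+\mathbb E_P[\mathrm{KL}_{U\setminus\{c\}}(P(\cdot\mid A_c))]$.

(b) For any function $Y$ of $A$, we have $\mathbb E_P[\mathrm{KL}_U(P(\cdot\mid Y))]\le \mathrm{KL}_U(P)+\mathrm{Ent}_P(Y)$.

(c) For disjoint $U$ and $V$, we have $\mathrm{KL}_U(P)+\mathrm{KL}_V(P)\le\mathrm{KL}_{U\cup V}(P)$.

(d) For $\delta>0$, we have $(p-a)^+\le\delta p+\mathrm{kl}(a,p)/(2\delta)$ and $a\le 2p+\mathrm{kl}(a,p)$.

**Proof:** Part (a) is the chain rule. In (b), the increase is the mutual information of $Y$ and $A_U$. In (c), the difference is the mutual information of $A_U$ and $A_V$. The first bound in (d) follows from $\mathrm{kl}(a,p)\ge(p-a)^2/(2p)$ for $a\le p$. The second follows from the variational inequality $a\le\mathrm{kl}(a,p)+\ln(1+(e-1)p)$. $\square$

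## 3 Challenges with non-preemptive tasks

This section is informal. The analyses in [1, 2, 9] compare an algorithm with a preemptive benchmark. That benchmark misses the unavoidable cost of blocking by long tasks, so we must compare with the non-preemptive optimum itself.

One could sample a fictitious input, schedule it optimally, and let each real job wait for the next fictitious job of its kind. This keeps about one job of every kind waiting, however rare the kind is. To avoid that cost, fictitious arrivals must be generated from real ones. But a decision of the offline schedule reveals something about later fictitious arrivals, and the real arrivals need not comply.

We handle this in three ways.

1. Real arrivals are left unexamined for a while. Unexamined arrivals are still Poisson, so they can be used whenever the fictitious input has room for them.
2. For each kind of job, fictitious arrivals are generated about as far ahead as that kind is currently delayed.
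3. What is learned inside a time interval is forgotten when the interval ends.

As a result, one unit of information revealed in an interval of length $x$ causes only $O_\varepsilon(x)$ waiting. We reveal the schedule of a job only in intervals much shorter than that job's own delay. The delays that jobs cause one another then form a contraction.

## 4 Recursive Sampling Algorithm and Competitive Ratio Analysis

Fix $\varepsilon\in(0,1]$, and suppose that every job has shape $(w,k)$. Let $\delta$ be the power of two in $(\varepsilon/256,\varepsilon/128]$, and set
$$s=1+64\delta,\qquad \xi=\delta^2/9,\qquad \chi=w\,(\log(2k)+3)\ln(3k/\delta).$$
Let $K$ be the least power of two with $K\ge\chi/\xi$.

**Types.** For a task of workload $\ell$, let $g$ be the power of two in $(\delta\ell/2,\delta\ell]$. Its *rounded length* is $\tilde\ell=g(\lfloor\ell/g\rfloor-1)\ge(1-2\delta)\ell$. Every interval of length $\ell$ contains an interval of length $\tilde\ell$ that starts at a multiple of $g$.

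The *type* of a job consists of its constraints and the pairs $(g,\tilde\ell)$ of its tasks. There are countably many types, and we fix a chain partition for each. Let $\lambda_\tau$ be the arrival rate of type $\tau$, ignoring types of rate zero.

**Clock.** We multiply all times in the online system by $s$, which does not change $L^\pi$. On the new clock, real jobs of type $\tau$ arrive at rate $\lambda'_\tau=\lambda_\tau/s$. The machines have speed $(1+\varepsilon)/s\ge1/(1-2\delta)$, so every real task fits into its rounded length.

**Phases and cells.** The algorithm idles in $[0,1)$ and then works in phases $[H,2H)$, for $H=1,2,4,\dots$ In each phase it *admits* finitely many types, chosen so that the others have total rate $\sum\lambda_\tau\le L^*/(4H)$.

It cuts the phase into *slots* of length $\zeta$, a power of two. We take $\zeta$ so small that it divides every $g$ of an admitted type, that $\lambda\zeta\le\delta$, and that
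$$h:=K\zeta/\delta\le\min\{H,\;L^*/(6\lambda)\}.$$
Repeated halving turns the phase into a binary tree of intervals, called *nodes*, whose leaves are the slots.

A *cell* $c$ is a pair of an admitted type $\tau$ and a slot. Let $r_c$ be the start of its slot. A bit vector $A=(A_c)$ describes a fictitious input: if $A_c=1$, one job of type $\tau$, with rounded lengths, is released at $r_c$. Let $P_0$ be the product distribution with $p_c=1-e^{-\lambda_\tau\zeta}$.

**Plans.** For each $A$, consider the feasible unit-speed schedules of this input in which each task starts at a multiple of its $g$, counted from $H$. Put $\varphi_c=\min\{C_c,2H\}-r_c$ if $A_c=1$, where $C_c$ is the completion time, and $\varphi_c=0$ otherwise. Fix a schedule that minimizes $\sum_c\varphi_c$, and call it the *plan* of $A$. Then
$$\mathbb E_{P_0}\Big[\sum_c\varphi_c\Big]\le\mathbb E[Z(H)]+\lambda\zeta H\le2L^*H.\tag{2}$$
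To see this, take any schedule for a Poisson input with rates $\lambda_\tau$. Keep only the first job of each cell, shrink its tasks to aligned intervals, and move its release date to the start of the slot. The second inequality uses (1).

The *status* of a job at a slot boundary $b$ lists its tasks that have ended by $b$. It also lists, with their start times, its tasks that start before $b$ and end after $b$. The status of a chain is defined in the same way. Statuses under the plan are functions of $A$.

**Backlogs.** For each type the algorithm keeps a pointer, initially $0$, into the time axis of real arrivals. It never looks at arrivals beyond the pointer. The *backlog* $\theta_\tau(t)$ is $t$ minus the pointer.

To *scan for length* $y$ is to advance the pointer until it meets a job of that type or has moved by $y$, whichever comes first. By the strong Markov property, given the history of the algorithm, a scan finds a job with probability $f=1-e^{-\lambda'_\tau y}$. It moves the pointer by $f/\lambda'_\tau$ in expectation.

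The algorithm carries a distribution $P$ of $A$, called its *belief*. Each phase is one call of Visit on the root, with belief $P_0$.

> **Algorithm 1: Recursive Sampling (RS)**
>
> **Visit$(I,P)$**, called at the start of node $I$:
>
> 1. If $|I|\ge h$, *select* every admitted type $\tau$ that has $\theta_\tau\ge2|I|$ and was not selected at a proper ancestor of $I$. Cut $I$ into $K$ equal parts. Consider in turn each cell $c$ of a selected type whose slot lies in the first $1-\delta$ fraction of a part. Set $I_c=I$, let $J_c$ be that part, and call Open$(c)$.
> 2. If $I$ is a slot, take any $A$ in the support of $P$. For every kept cell $c$ with $J_c\supseteq I$, reserve machines for the tasks of $c$ that the plan of $A$ runs in $I$. Return at the end of the slot.
> 3. For every kept cell $c$ with $J_c\supseteq I$ and each of its chains, draw from $P$ the status of the chain at the midpoint of $I$. Condition $P$ on each result.
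> 4. Visit the left half of $I$ with a copy of $P$. Then visit the right half with another copy of the *same* $P$.
>
> **Open$(c)$**, for a cell $c$ of type $\tau$:
>
> 1. Call $c$ *empty* if $A_c=0$, *kept* if $A_c=1$ and the plan completes its job by the end of $J_c$, and *dropped* otherwise. Let $u_c=P(\text{kept})$, $d_c=P(\text{dropped})$ and $a_c=u_c+d_c$.
> 2. Scan type $\tau$ for length $\min\{u_c,p_c\}/\lambda'_\tau$. This finds a job with probability $f_c=1-e^{-\min\{u_c,p_c\}}\le u_c$.
> 3. If a job is found, attach it to $c$ and declare $c$ kept. Otherwise declare $c$ kept, dropped or empty with probabilities proportional to $u_c-f_c$, $d_c$ and $1-a_c$.
> 4. Condition $P$ on the declared outcome.

An attached job starts each task when the reservation for that task begins. Reservations of kept cells without an attached job stay idle.

Two properties are immediate. First, given the whole history, *every outcome and every status is drawn with exactly its law under the current belief*. Second, each scan has length at most $p_c/\lambda'_\tau\le s\zeta$. The scans of one type at $I$ therefore total at most $s|I|\le2|I|\le\theta_\tau$. So the pointer never passes the present time, and the algorithm is online.

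### 4.1 Performance Analysis

The following theorem is our main result.

**Theorem 4.** *Let $N\ge1$ and $\varepsilon\in(0,1]$. Suppose that jobs arrive as a Poisson process of known rate, from any known distribution on jobs of shape $(w,k)$ with non-preemptive tasks. With speed $1+\varepsilon$, Algorithm 1 satisfies*
$$L^{\mathrm{RS}}\le O\Big(\frac{w\log^2(2k)}{\varepsilon^6}\Big)\cdot L^*.$$

Different slots may follow different plans, so we first check that the pieces fit together.

**Lemma 5.** *The reservations form a feasible non-preemptive schedule of the kept cells, in which each kept cell $c$ is completed within $J_c$.*

**Proof:** Fix a kept cell $c$. Every belief used inside $J_c$ is conditioned on $c$ being kept. This determines the status of $c$ at both ends of $J_c$: nothing has started at the left end, and everything has finished at the right end.

Every other slot boundary $b$ in $J_c$ is the midpoint of exactly one node $I\subseteq J_c$. The status drawn at $I$ is inherited by all nodes below $I$, and these include every node with endpoint $b$. Thus $c$ has a single *announced* status at each slot boundary of $J_c$.

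Now fix a slot and the vector $A$ chosen for it in step 2. For all kept cells whose part contains the slot, the plan of $A$ agrees with the announced statuses at both ends of the slot. This plan is feasible. So at most $N$ machines are reserved, the predecessors of each reserved task have finished, and every ban on parallel execution is respected.

Finally, from one boundary to the next, the announced status changes as it does in some plan. A task that has started therefore retains its start time, is reserved until its rounded length has elapsed, and stays finished afterwards. All tasks have finished at the end of $J_c$. $\square$

Fix a power of two $T$, and consider all phases in $[0,T)$. If type $\tau$ is selected at $I$, we call $(\tau,I)$ a *block*. The blocks of one type are disjoint. At the start of a block, before its scans,
$$2|I|\le\theta_\tau\le5|I|.\tag{3}$$
Indeed, no type is selected at a root, where $\theta_\tau\le H$. Since $\tau$ was not selected at the parent of $I$, its backlog was below $4|I|$ when the parent began. It has grown by at most $|I|$ since then.

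The analysis relates five finite quantities. Sums over $c$ range over opened cells.

| Quantity | Meaning |
|---|---|
| $X=\mathbb E\sum_{(\tau,I)}\lambda_\tau\lvert I\rvert^2$ | waiting inside blocks |
| $R=\mathbb E\sum_\tau\lambda'_\tau\int\theta_\tau(t)\,dt$, over $t<T$ in no block of $\tau$ | waiting outside blocks |
| $G=\mathbb E\sum_c\lvert I_c\rvert\,u_c$ | weighted number of kept cells |
| $B=\mathbb E\sum_c\lvert I_c\rvert\,d_c$ | weighted number of dropped cells |
| $\Lambda=\mathbb E\sum_c\lvert I_c\rvert\,\mathrm{kl}(a_c,p_c)$ | weighted bias of the opened cells |

Two of them are bounded directly by the offline optimum.

**Lemma 6.** *$R\le L^*T+\lambda$ and $B\le2KL^*T/\delta$.*

**Proof:** Consider the phase $[H,2H)$. Outside its blocks, an admitted type has backlog at most $3h$, because it was not selected at the current node of length $h$. Any other type has backlog at most $2H$. So the phase contributes at most $3h\lambda H+2H^2\cdot L^*/(4H)\le L^*H$ to $R$. The interval $[0,1)$ contributes at most $\lambda$.

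For $B$, fix a cell $c$. The nodes that contain its slot form a path. The belief on this path changes only by drawing a variable from it and conditioning on the result; visits to other nodes act on copies. Hence $\mathbb E_P[\varphi_c]$, with $P$ the latest belief on the path, is a nonnegative martingale in the history of the algorithm. It starts at $\mathbb E_{P_0}[\varphi_c]$.

The cell is opened at most once, at a node of this path. If it is opened, its slot precedes the last $\delta$ fraction of $J_c$, so being dropped implies $\varphi_c\ge\delta|I_c|/K$. Just before the opening we therefore have $|I_c|d_c\le(K/\delta)\mathbb E_P[\varphi_c]$. By optional stopping, $c$ contributes at most $(K/\delta)\mathbb E_{P_0}[\varphi_c]$ to $B$. Sum over cells and phases, and use (2). $\square$

The next lemma bounds the bias by the information that the algorithm draws from the plans.

**Lemma 7.** *$G\le2X+\Lambda$ and $\Lambda\le2B\ln(1/\xi)+12\xi X$.*

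**Proof:** By Lemma 3(d), $u_c\le a_c\le2p_c+\mathrm{kl}(a_c,p_c)$. The values $p_c$ in a block sum to at most $\lambda_\tau|I|$. This gives the first inequality.

For the second, regard the outcome of Open$(c)$ as drawn in two stages. First $A_c$ is drawn. Then, if $A_c=1$, a bit is drawn that says whether $c$ is kept. We call these bits, and the statuses drawn in step 3 of Visit, the *queries*. Let $\mathcal E$ be the expected sum, over all queries, of the length of the current node times the entropy of the query under the current belief.

*Step 1: $\Lambda\le\mathcal E$.* During the visit to $I$ we follow $\mathrm{KL}_U(P)$. Initially, $U$ is the set of cells in $I$ whose types were not selected at a proper ancestor. Lemma 3 describes each change, in conditional expectation given the history.

- When $A_c$ is drawn, we remove $c$ from $U$. By (a), the quantity falls by $\mathrm{kl}(a_c,p_c)$.
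- By (b), a query raises it by at most the entropy of the query.
- After step 3, we remove the unopened cells of the selected types and split $U$ between the two halves of $I$. This gives the initial sets of the two children. By (c) and nonnegativity, their values sum to at most the current value.

Fix a phase. For the nodes at depth $i$, let $V_i$ be the expected sum of the initial values. Let $\kappa_i$ be the expected sum of the terms $\mathrm{kl}(a_c,p_c)$ at these nodes, and let $e_i$ be the expected sum of their query entropies. Then $V_0=0$ and
$$V_{i+1}+\kappa_i\le V_i+e_i.$$
Since $V_{i+1}\ge0$, this implies $2^{-(i+1)}V_{i+1}+2^{-i}\kappa_i\le2^{-i}V_i+2^{-i}e_i$. Summing over $i$ gives $\sum_i2^{-i}H\kappa_i\le\sum_i2^{-i}He_i$. Summing over phases gives $\Lambda\le\mathcal E$.

*Step 2: the bits.* Entropy is at most cross-entropy. So the expected entropy of the bit of cell $c$ is at most
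$$d_c\ln\frac1\xi+u_c\ln\frac1{1-\xi}\le d_c\ln\frac1\xi+2\xi u_c .$$
The bits contribute at most $B\ln(1/\xi)+2\xi G$ to $\mathcal E$.

*Step 3: the statuses.* Fix a kept cell $c$ and one of its chains. At a given time, the chain has at most $k+1$ possible statuses with no running task. Each running task has at most $\tilde\ell/g\le2/\delta$ possible start times. So a status query has entropy at most $\ln(3k/\delta)$.

If the announced statuses of the chain at the two ends of a node are equal, they determine the status at its midpoint, and the entropy is zero. By Lemma 5, the announced status changes at most $2k$ times. Hence at depth $i$ below $J_c$, at most $\min\{2^i,2k\}$ nodes query this chain with positive entropy. The weighted entropy of all chains of $c$ is therefore at most
$$w\,|J_c|\ln(3k/\delta)\sum_{i\ge0}\min\{1,2k/2^i\}\le\chi|J_c|=\frac{\chi}{K}|I_c|\le\xi|I_c| .$$
The statuses contribute at most $\xi G$ to $\mathcal E$.

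Together, the three steps give
$$\Lambda\le B\ln(1/\xi)+3\xi G\le B\ln(1/\xi)+6\xi X+3\xi\Lambda.$$
The claim follows because $3\xi\le1/2$. $\square$

It remains to show that backlogs shrink unless cells are biased or dropped.

**Lemma 8.** *$8\delta X\le3\Lambda/\delta+6B+R$.*

**Proof:** Consider the potential $\Psi(t)=\frac12\sum_\tau\lambda'_\tau\theta_\tau(t)^2$, which starts at zero. Outside the blocks of $\tau$, its term grows at rate $\lambda'_\tau\theta_\tau$. The expected total of this growth is $R$.

Fix a block $(\tau,I)$. Write the total advance of the pointer as $s|I|-D$, where $0\le D\le2|I|$. Over the block, the backlog changes by $D-(s-1)|I|$. By (3), the change in $\theta_\tau^2/2$ is at most
$$5|I|D-2(s-1)|I|^2+\tfrac12D^2+\tfrac12(s-1)^2|I|^2\le6|I|D-(s-1)|I|^2 .$$
Since $\lambda'_\tau\ge\lambda_\tau/2$, the block changes $\Psi$ by at most
$$6|I|\,\lambda'_\tau D-32\delta\lambda_\tau|I|^2.\tag{4}$$

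Conditionally on the history at the start of the block,
$$\mathbb E[\lambda'_\tau D]=\lambda_\tau|I|-\mathbb E\sum_cf_c,$$
where the sum is over the opened cells of the block. Using $p_c\le\delta$, the identity $u_c=a_c-d_c$, and Lemma 3(d), we get
$$f_c\ge\min\{u_c,p_c\}-\delta p_c\ge(1-\delta)p_c-(p_c-a_c)^+-d_c\ge(1-2\delta)p_c-\frac{\mathrm{kl}(a_c,p_c)}{2\delta}-d_c .$$
The block opens $(1-\delta)|I|/\zeta$ cells, each with $p_c\ge(1-\delta)\lambda_\tau\zeta$. So $\sum_cp_c\ge(1-2\delta)\lambda_\tau|I|$, and
$$\mathbb E[\lambda'_\tau D]\le4\delta\lambda_\tau|I|+\mathbb E\sum_c\Big(\frac{\mathrm{kl}(a_c,p_c)}{2\delta}+d_c\Big).$$
Insert this in (4) and sum over all blocks:
$$0\le\mathbb E[\Psi(T)]\le R+24\delta X+3\Lambda/\delta+6B-32\delta X.\qquad\square$$

**Proof of Theorem 4:** A real job first waits to be found by a scan, and then waits for its cell to be completed.

By time $t$, the expected number of released jobs of type $\tau$ is $\lambda'_\tau t$. The expected number found is $\lambda'_\tau$ times the expected position of the pointer. So the expected number not yet found is $\lambda'_\tau\mathbb E[\theta_\tau(t)]$. By (3), $\theta_\tau\le6|I|$ throughout a block. The first kind of waiting therefore costs at most $6X+R$.

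A job attached to $c$ is found at the start of $I_c$ and, by Lemma 5, completes within $I_c$. The second kind of waiting costs at most $G$. Hence
$$\mathbb E[\mathrm{Cost}_{\mathrm{RS}}(T)]\le6X+R+G\le8X+\Lambda+R.\tag{5}$$

By Lemma 7 and $\xi=\delta^2/9$, we have $3\Lambda/\delta\le6B\ln(1/\xi)/\delta+4\delta X$. Lemma 8 then gives
$$4\delta X\le\Big(\frac{6\ln(1/\xi)}{\delta}+6\Big)B+R.$$
Combining this with (5) and Lemmas 6 and 7, we obtain
$$\mathbb E[\mathrm{Cost}_{\mathrm{RS}}(T)]\le O\big(K\delta^{-3}\ln(1/\delta)\big)\,L^*T+O(\lambda/\delta).$$
Passing from powers of two to all $T$ loses a factor of two. Finally, $K=O(w\log^2(2k)\,\delta^{-2}\ln(1/\delta))$ and $\ln^2(1/\delta)=O(1/\delta)$, which gives the stated ratio. $\square$

Every job is completed almost surely. Otherwise some pointer would stay bounded with positive probability, and the expected cost would grow quadratically in $T$.

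By rescaling time, the theorem can also be read without extra speed. An online algorithm facing arrival rate $\lambda/(1+\varepsilon)$ is within the stated factor of the offline optimum at rate $\lambda$.

### 4.2 Competitive ratio lower bound

Both lower bounds use two machines and Poisson arrivals of single-task jobs. *Short* jobs have workload $1$ and *long* jobs have workload $\beta$, so $\alpha=\beta$. The first bound shows that the term $\beta$ in the guarantee of M-SRPT survives both Poisson arrivals and extra speed.

**Proposition 9.** *For $N=2$ and every $\beta>1$, there is a Poisson input on which every work-conserving algorithm of speed $\sigma\ge1$ has ratio $\Omega(\beta/\sigma^3)$.*

**Proof:** Let short jobs arrive at rate $1/4$ and long jobs at rate $1/(4\beta)$. Giving each kind its own machine yields two M/D/1 queues of load $1/4$, so $L^*=O(1)$.

The unfinished work of a work-conserving algorithm is at most that of one unit-speed machine with the same input. That machine has load $1/2$, so it is empty at any given time $t$ with probability at least $1/2$. Put $x=\beta/\sigma$. With probability $\Omega(\sigma^{-2})$, the following independent events all occur:

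- that machine, and hence the system, is empty at $t$;
- exactly two long jobs arrive in $(t,t+x/4]$, and none in $(t+x/4,t+x/2]$;
- the short work arriving in $(t,t+x/2]$, whose mean is $x/8$, is less than $x/4$.

Then both long jobs start by $t+x/2$. Otherwise short jobs would be in service throughout $(t+x/4,t+x/2]$, contrary to the third event. So both machines are blocked during $(t+x/2,t+x]$, and $x/8$ short jobs arrive in this interval in expectation. Hence $\mathbb E[n(t+x)]=\Omega(\beta/\sigma^3)$ for every $t$. $\square$

The second bound shows that no constant ratio is possible without extra speed. Its proof is in Appendix A.

**Proposition 10.** *For $N=2$ and every large integer $\beta$, there is a Poisson input on which every randomized unit-speed online algorithm has ratio $\Omega(\sqrt{\log\beta})$.*

## 5 Beyond Identical Machines

The proof used very little about the machines. Consider the following more general system.

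Each task belongs to one of countably many *classes*. It has at most $M$ *modes*, each with its own workload, and runs without interruption in one mode chosen by the scheduler. A fixed family $\mathcal F$ lists the multisets of (class, mode) pairs that may run at the same time. We assume that $\mathcal F$ contains all singletons and is closed under removing elements.

**Theorem 11.** *In this system, for Poisson arrivals of known rate from a known distribution on jobs of shape $(w,k)$, there is a $(1+\varepsilon)$-speed $O(w\log(2k)\log(2kM)/\varepsilon^6)$-competitive randomized online algorithm.*

**Proof:** Let the type of a job record the class of each task and its pair $(g,\tilde\ell)$ in every mode. Let a status also record the mode of each running task.

Deleting jobs and shrinking tasks preserve feasibility, so (1) and (2) still hold. In Lemma 5, the tasks reserved in a slot are among those run by one plan, so they form a member of $\mathcal F$. Their modes agree across slot boundaries because the statuses do.

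A chain now has at most $3kM/\delta$ statuses at any time. Replace $\ln(3k/\delta)$ by $\ln(3kM/\delta)$ in the definition of $\chi$ and in Step 3 of Lemma 7. The rest of the proof is unchanged. $\square$

With $M=1$, this covers tasks that need a prescribed number of machines, and tasks tied to prescribed machines as in a job shop. With $M=N$, it covers unrelated machines. There the ratio for single-task jobs is $O(\log(2N)/\varepsilon^6)$.

## 6 Conclusion

We considered Poisson arrivals from a known distribution on jobs with a bounded number of non-preemptive tasks. In this setting, speed $1+\varepsilon$ brings the long-run average response time within a constant factor of the offline optimum. The constant is the same for all workloads, loads and numbers of machines. No such constant exists at unit speed, or for work-conserving algorithms.

Three questions remain open. Can an efficient algorithm achieve the same guarantee? Is the dependence on $w$ and $k$ necessary? Does the result extend to jobs that also contain freely preemptive tasks, as allowed in [1]?

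## A Proof of Proposition 10

We use Kingman's bound [18]. If a random walk started at zero has i.i.d. steps with mean $-m<0$ and variance $v$, its supremum has mean at most $v/(2m)$. The same bound holds at every time for the walk reflected at zero.

Let short jobs arrive at rate $1$ and long jobs at rate $\beta^{-7/5}$.

**Online cost.** While a long job runs, at most one machine serves short jobs. The start of a long job is a stopping time. So at time $u\in[1,\beta]$ after that start, the expected number of short jobs present is at least
$$\mathbb E[(\mathrm{Poisson}(u)-u)^+]=\Omega(\sqrt u).$$
Each run of a long job thus has expected cost $\Omega(\beta^{3/2})$, and at most two runs overlap.

We may assume $L^\pi<\infty$. Then, in expectation, all but a bounded number of the long jobs released by $T/2$ start by $T-\beta$, since each exception costs at least $T/2-\beta$. Hence $L^\pi=\Omega(\beta^{1/10})$.

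**Offline cost.** Delay each short job to the next integer time. Let $a_t$ be the number that become available in unit slot $t$; these are i.i.d. Poisson$(1)$. Group the slots into *periods* of length $2\beta$.

Within a period, let $W_0=0$, and let $W_1,\dots,W_\beta$ be the reflected walk with steps $a_t-1$ over its first half. Put $\nu=\sqrt{\ln\beta/(10\beta)}$. Call the period *calm* if
$$\sum_{i=1}^{\beta}W_i+\beta W_\beta\le2\beta/\nu.\tag{6}$$

If the $a_t$ had mean $1-\nu$, Kingman's bound and Markov's inequality would give (6) with probability at least $1/2$. On $\beta$ slots, the relative entropy of that law with respect to the true law is at most $\beta\nu^2$. By data processing, the true probability $p$ of a calm period satisfies $\frac12\ln(1/p)-\ln2\le\beta\nu^2$. Thus $p\ge\beta^{-1/5}/4$.

The offline schedule runs one waiting long job, if there is one, in the first half of each calm period. All other capacity serves short jobs. Periods are calm independently, and the mean number of long jobs arriving per period is $2\beta^{-2/5}\le p/2$ for large $\beta$. By Kingman's bound, the expected number of long jobs present is $O(1)$.

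Let $Q_t$ be the number of available short jobs left after slot $t$. Let $M_t$ be the reflected walk with steps $a_t-3/2$, so that $\mathbb E[M_t]\le1$. Every interval that ends at a period boundary $t_0$ offers short jobs an average capacity of at least $3/2$. Hence $Q_{t_0}\le M_{t_0}$.

If the period starting at $t_0$ runs no long job, then $Q_t\le M_{t_0}+M_t$ throughout it. If it runs one, we add $W_i$ to this bound in the $i$-th slot of the first half, and $W_\beta$ in each slot of the second half. By (6), these additions total at most $2\beta/\nu$ per long job. The short jobs in service or not yet available number $O(1)$ in expectation. Therefore
$$L^*\le O(1)+\beta^{-7/5}\cdot\frac{2\beta}{\nu}=O\Big(\frac{\beta^{1/10}}{\sqrt{\log\beta}}\Big),$$
and $L^\pi/L^*=\Omega(\sqrt{\log\beta})$. $\square$
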